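# A Sharp Nonmonotonicity Threshold for the Global Convergence of Schubert's Method

Claude

*Autonomous unpublished manuscript*

Schubert's sparse quasi-Newton method can be globalized by the Li–Fukushima line search, which lets the residual norm grow by a factor $1+\varepsilon_k$ at step $k$. The known theory requires $\sum\varepsilon_k<\infty$. We study how far this can be relaxed for equations whose Jacobian is Lipschitz continuous and uniformly nonsingular on $\mathbb R^n$. Let $P_k=\prod_{l<k}(1+\varepsilon_l)$. For bounded tolerances, $\sum 1/(kP_k)=\infty$ is sufficient for global and superlinear convergence. For nonincreasing tolerances $\varepsilon_k=o(1/k)$ and $n\ge246$, it is also necessary for convergence on all such equations and sparsity patterns. In these dimensions, $\varepsilon_k=c/((k+2)\log(k+2))$ therefore guarantees convergence exactly when $c\le1$, and $\varepsilon_k=c/(k+1)$ permits failure with bounded iterates for every $c>0$. The counterexamples use the unmodified update and pass Marwil's determinant test at every step.

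## 1. Introduction

We are concerned with the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous and sparse Jacobian. A quasi-Newton method with step lengths $\alpha_k$ computes

$$B_kd_k+F(x_k)=0,\qquad x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

and corrects $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Schubert [1] made the correction row by row, so that the zeros of the Jacobian are kept. Local convergence of his method is due to Broyden [2], and local superlinear convergence in the general case to Marwil [3].

Global convergence is harder, since $d_k$ need not be a descent direction for $\|F\|$. Griewank [4] obtained it for fixed-scale updates through a derivative-free line search. Li and Fukushima [5] introduced, for Broyden's method, the test

$$\|F(x_k+\alpha d_k)\|\le(1+\varepsilon_k)\|F(x_k)\|-\sigma_1\|\alpha d_k\|^2,\tag{3}$$

with positive tolerances satisfying

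$$\sum_k\varepsilon_k<\infty.\tag{4}$$

Cao [6] combined (3) with Schubert's update and Marwil's safeguard against singularity, and proved global and superlinear convergence under (4). Summability is also assumed for multipoint secant methods in [7] and for spectral residual methods in [8].

For minimization along descent directions, Grapiglia and Sachs [9] showed that summability can be dropped. For example, tolerances of order $1/k$ are allowed there. For Schubert's or Broyden's method with (3), we know of neither a convergence theorem nor a counterexample when (4) fails.

We show that the relevant condition is

$$\sum_{k\ge1}\frac1{kP_k}=\infty,\qquad P_k=\prod_{l<k}(1+\varepsilon_l).\tag{5}$$

Suppose that $F'$ is Lipschitz continuous and uniformly nonsingular on $\mathbb R^n$. For bounded tolerances, (5) gives global and superlinear convergence for every sparsity pattern. Our main result is a converse for $n\ge246$: for each nonincreasing sequence $\varepsilon_k=o(1/k)$ that violates (5), there is such an equation on which the algorithm of [6] can fail. We prescribe the iterates first and interpolate afterwards, as in the counterexamples for BFGS [10] and DFP [11]. Our construction of the iterates depends on the row-by-row form of Schubert's update.

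Section 2 collects what we need about the update. Section 3 states the algorithm and proves that (5) is sufficient. Section 4 constructs the counterexamples, and Section 5 discusses their scope.

## 2. Schubert's Update

Vector norms are Euclidean. A sparsity pattern is a family of sets $\mathcal J_i\subset\{1,\dots,n\}$ such that $F_i$ depends only on the variables indexed by $\mathcal J_i$. Row $i$ of $B_k$ is written $B_k^i$, and $B_0^i$ is always assumed to vanish outside $\mathcal J_i$. Let $s(i)_k$ be $s_k$ with the entries outside $\mathcal J_i$ set to zero. The update is

$$B_{k+1}^i=B_k^i+\theta_k^i\,(y_k-B_ks_k)_i\,\frac{s(i)_k^T}{\|s(i)_k\|^2},\tag{6}$$

and the row is unchanged if $s(i)_k=0$. Schubert's original update has $\theta_k^i=1$. It is characterized by two properties: the change of the row is a multiple of $s(i)_k^T$, and $B_{k+1}^is_k=(y_k)_i$.

In general we require, for a fixed $\hat\theta$, that

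$$B_{k+1}\text{ is nonsingular},\qquad|\theta_k^i-1|\le\hat\theta<1.\tag{7}$$

Marwil's rule [3], used in [6], achieves (7) as follows. Fix $\gamma\in(0,1)$ and let $B_{k,i}$ be the matrix obtained after the first $i$ rows have been updated. Then $\theta_k^i\in[(1-\gamma^{1/n})/(1+\gamma^{1/n}),1]$ is chosen so that

$$|\det B_{k,i}|\ge\gamma^{1/n}|\det B_{k,i-1}|.\tag{8}$$

Without (4), no level set confines the iterates in advance. We therefore impose the regularity conditions on the whole space.

**Assumption 1.** $F$ is continuously differentiable, and there are $L,\mu>0$ such that $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ and $\|F'(x)^{-1}\|\le1/\mu$ for all $x,y\in\mathbb R^n$.

By Hadamard's theorem [12, 5.3.10], $F$ is then a diffeomorphism of $\mathbb R^n$. It has a unique zero $x^*$, and

$$\mu\|x-y\|\le\|F(x)-F(y)\|.\tag{9}$$

We use the notation

$$f_k=\|F(x_k)\|,\qquad\delta_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|},\qquad\ell_k=\sum_{l<k}\|s_l\|.$$

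The next lemma is the bounded deterioration argument of [4–6], expressed through the path length $\ell_k$.

**Lemma 2.** *Under Assumption 1 and (7), $\sum_{l<k}\delta_l^2\le C(1+\ell_k)^2$ with $C$ independent of $k$.*

*Proof.* Let $A_k=\int_0^1F'(x_k+ts_k)\,dt$, so that $y_k=A_ks_k$. The number $r_i=(y_k-B_ks_k)_i$ equals $(A_k^i-B_k^i)s(i)_k$ and vanishes if $s(i)_k=0$. Otherwise (6) lowers the squared distance from row $i$ to $A_k^i$ by

$$\theta_k^i(2-\theta_k^i)\frac{r_i^2}{\|s(i)_k\|^2}\ge(1-\hat\theta^2)\frac{r_i^2}{\|s_k\|^2}.$$

With $a_k=\|B_k-A_k\|_F$ and $\bar a_k=\|B_{k+1}-A_k\|_F$, this gives $(1-\hat\theta^2)\delta_k^2\le a_k^2-\bar a_k^2$. Also $|a_{l+1}-\bar a_l|\le L(\|s_l\|+\|s_{l+1}\|)/2$. Hence $\bar a_l\le a_l\le a_0+L\ell_k$ for $l<k$, and

$$\sum_{l<k}(a_l^2-\bar a_l^2)\le a_0^2+\sum_{l<k-1}(a_{l+1}^2-\bar a_l^2)\le a_0^2+2(a_0+L\ell_k)L\ell_k.\qquad\square$$

## 3. The Algorithm

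The following is Algorithm 3 of [6] with the requirement (4) removed.

**Algorithm 3.**

*Step 0.* Fix $\rho,\beta\in(0,1)$, $\sigma_1,\sigma_2>0$ and a positive sequence $\{\varepsilon_k\}$. Take $x_0$ and a nonsingular $B_0$ with the given pattern. Put $k=0$.

*Step 1.* If $F(x_k)=0$, terminate. Otherwise compute $d_k$ from (2).

*Step 2.* If $\|F(x_k+d_k)\|\le\rho f_k-\sigma_2\|d_k\|^2$, put $\alpha_k=1$ and skip Step 3.

*Step 3.* Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (3).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$ and form $B_{k+1}$ by (6), subject to (7). Increase $k$ and return to Step 1.

We consider runs that do not terminate. With $\sigma=\min\{\sigma_1,\sigma_2\}$, every step satisfies

$$f_{k+1}\le(1+\varepsilon_k)f_k-\sigma\|s_k\|^2.\tag{10}$$

Call an index $k$ *good* if $\delta_k\le\mu/16$ and $\|s_k\|\le\beta\mu/(8L+8\sigma_1)$.

**Lemma 4.** *Under Assumption 1, a good index has $\alpha_k=1$, $\|s_k\|\le2f_k/\mu$ and $f_{k+1}\le f_k/2$.*

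*Proof.* We have

$$\|F(x_k)+F'(x_k)d_k\|\le(\delta_k+L\|s_k\|/2)\|d_k\|\le\mu\|d_k\|/8.$$

Thus $\|d_k\|\le2f_k/\mu$, and for $0<t\le1$,

$$\|F(x_k+td_k)\|\le(1-\tfrac34t)f_k+\tfrac L2t^2\|d_k\|^2.\tag{11}$$

If $\alpha_k<1$, then $t=\alpha_k/\beta$ violates (3), so $(L/2+\sigma_1)t\|d_k\|^2>3f_k/4\ge3\mu\|d_k\|/8$. This gives $\|s_k\|>3\beta\mu/(4L+8\sigma_1)$, a contradiction. Hence $\alpha_k=1$, and (11) yields $f_{k+1}\le f_k/4+f_k/8$. □

**Lemma 5.** *Let Assumption 1 hold and let $\{\varepsilon_k\}$ be bounded. If $\liminf\ell_k^2/k=0$, then $x_k\to x^*$ Q-superlinearly and $\alpha_k=1$ for all large $k$.*

*Proof.* By Lemma 2, only $O((1+\ell_k)^2)$ indices below $k$ are not good. Each of them multiplies the residual norm by at most $1+\sup_l\varepsilon_l$. Lemma 4 and (9) therefore give

$$f_k\le f_02^{-k}\exp\big(C_1(1+\ell_k)^2\big),\qquad\|s_k\|\le C_2f_k.$$

Choose $k_1$ with $\exp(C_1(2+\ell_{k_1})^2)\le2^{k_1/2}$ and $C_2f_0\sum_{k\ge k_1}2^{-k/2}\le1$. By induction, $\ell_k\le\ell_{k_1}+1$ and $f_k\le f_02^{-k/2}$ for all $k\ge k_1$.

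Thus $x_k\to x^*$, and $\delta_k\to0$ by Lemma 2. All large indices are then good, and they satisfy $f_{k+1}=\delta_k\|s_k\|\le2\delta_kf_k/\mu$. Since $f_k$ is comparable to $\|x_k-x^*\|$, the convergence is Q-superlinear. □

**Theorem 6.** *Let Assumption 1 hold and let $\{\varepsilon_k\}$ be bounded. Suppose that either*

*(i) condition (5) holds, or*

*(ii) the iterates are bounded and $\liminf_k(\log k)^{-1}\sum_{l<k}\varepsilon_l=0$.*

*Then $x_k\to x^*$ Q-superlinearly and $\alpha_k=1$ for all large $k$.*

*Proof.* Otherwise Lemma 5 gives $\ell_k^2\ge ck$ for some $c>0$ and all $k\ge1$. We use Hardy's inequality,

$$\sum_{k=1}^m\Big(\frac1k\sum_{l<k}a_l\Big)^2\le4\sum_{l<m}a_l^2.$$

Dividing (10) by $P_{k+1}$ and summing gives $\sum_l\|s_l\|^2/P_{l+1}\le f_0/\sigma$. As $P_k$ increases,

$$c\sum_{k\ge1}\frac1{kP_k}\le\sum_{k\ge1}\Big(\frac1k\sum_{l<k}\frac{\|s_l\|}{\sqrt{P_{l+1}}}\Big)^2\le\frac{4f_0}\sigma.$$

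This contradicts (i). If the iterates are bounded, then so is $f_k$, and (10) gives

$$c\log m\le\sum_{k=1}^m\frac{\ell_k^2}{k^2}\le4\sum_{l<m}\|s_l\|^2\le C\Big(1+\sum_{l<m}\varepsilon_l\Big).$$

This contradicts (ii). □

## 4. Counterexamples

Put $T_k=P_k\sum_{l\ge k}1/(lP_l)$ for $k\ge1$. These numbers are finite exactly when (5) fails.

**Theorem 7.** *Let $n\ge246$, $\rho,\beta,\gamma\in(0,1)$ and $\sigma_1,\sigma_2>0$. Let $\{\varepsilon_k\}$ be positive and nonincreasing, with $\varepsilon_k=O(1/k)$ and $T_k=O(k^{1/6})$. Then there are $x_0$, $B_0$ and a map $F$, satisfying Assumption 1 and having a bounded Jacobian, with the following property.*

*Algorithm 3, run with the exact sparsity pattern of $F'$ and all $\theta_k^i=1$, satisfies (7) and (8) at every step, and $\|F(x_k)\|\ge1$ for all $k$. If $\{T_k\}$ is bounded, then so is $\{x_k\}$.*

**Corollary 8.** *Fix $n\ge246$ and the constants of Algorithm 3. The following statements hold whether or not (8) is imposed.*

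*(i) For nonincreasing $\varepsilon_k=o(1/k)$, every run converges, on every $F$ satisfying Assumption 1, if and only if (5) holds.*

*(ii) For $\varepsilon_k=c/((k+2)\log(k+2))$ with $c>0$, this is the case if and only if $c\le1$.*

*(iii) Under Assumption 1, every bounded run converges if $\varepsilon_k=o(1/k)$. For $\varepsilon_k=c/(k+1)$ with any $c>0$, some bounded run has $\inf_k\|F(x_k)\|>0$.*

*Proof.* If $\varepsilon_k=o(1/k)$ and (5) fails, then $T_k=O(P_k)=k^{o(1)}$. In (ii), $P_k$ has exact order $(\log k)^c$. For $\varepsilon_k=c/(k+1)$, $P_k$ has exact order $k^c$, so $T_k$ is bounded. Apply Theorems 6 and 7. □

The rest of this section proves Theorem 7. By Lemma 5, a failing run must travel a distance of order at least $\sqrt k$ in $k$ steps. Steps of length $k^{-1/2}$ cost order $1/k$ in (3), and the recursion $N_{k+1}=(1+\varepsilon_k)N_k-1/k$ has a positive solution exactly when (5) fails. We construct a run whose residual norms follow such a solution.

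The residual will move in two groups of 11 equations, which take turns. While one group moves, the variables of the other travel along level sets to points where the slopes have the opposite sign. The update therefore never catches up with the Jacobian.

We use large constants $\Lambda,\Xi,I,K,j_*$, a small constant $\eta\in(0,1)$ and a large integer $J$, chosen in this order. Here $I$ is an integer and $j_*$ is an even integer. Put

$$k_*=j_*^2,\qquad\kappa=\gamma^{-1/(3n)}>1,\qquad\nu=(1-\beta)/8.$$

We write $\Delta a_k=a_{k+1}-a_k$, and $\asymp$ for equality up to constant factors. Up to the end of Lemma 10, implied constants do not depend on $j_*$.

**The time grid.** For $b=(b_1,b_2)$ with $b_1>0$, and for $a=\pm1$, consider the update

$$b^+=b+a\,\frac{(-p,1)}{1+p^2},\qquad p=\frac{b_2}{b_1}.\tag{12}$$

We apply it in *rounds* $h=j_*/2,\ j_*/2+1,\dots$. Round $h$ uses $a=(-1)^h$ and ends as soon as $a\operatorname{arsinh}p\ge1/4$. The first round starts with $\|b\|=j_*$ and $a\operatorname{arsinh}p=-1/4$. Let $m_h$ be the number of updates in round $h$.

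**Lemma 9.** *For large $j_*$, we have $m_h\asymp h$, $m_{h+1}=m_h+O(1)$ and $|p|\le1/3$. In round $h$, $p$ is strictly monotone, and after $i$ updates it equals $(-1)^h\sinh\big(\frac i{2m_h}-\frac14\big)+O(1/h)$.*

*Proof.* Direct computation gives $\|b^+\|^2=\|b\|^2+1/(1+p^2)$ and $p^+-p=a/b_1^+$. Suppose a round starts with $\|b\|=\varrho\ge j_*$ and $|a\operatorname{arsinh}p+1/4|\le2/\varrho$. During its first $\varrho$ updates, while $|p|\le1/3$, we have $\|b\|=\varrho+O(1)$ and $b_1=\|b\|/\sqrt{1+p^2}$. Each update thus increases $a\operatorname{arsinh}p$ by $1/\varrho+O(\varrho^{-2})$.

Since $\sinh(1/4)<1/3$, the round ends after $\varrho/2+O(1)$ updates, and the next round satisfies the same starting condition. Over the round, $\|b\|$ grows by an amount between two absolute positive constants. Hence $\varrho\asymp h$, and the assertions follow. □

Call $[j,j+1]$, for an integer $j\ge j_*$, *stage* $j$. Divide each of the stages $2h$ and $2h+1$ into $m_h$ intervals, with lengths proportional to $\min\{1,\kappa^{i-I}\}$ for $0\le i<m_h$. The short initial intervals will secure (8). Let $j_*=t_0<t_1<\cdots$ be the division points. In estimates for step $k$, $j$ always means $\lfloor t_k\rfloor$. Then

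$$\Delta t_k\asymp1/j,\qquad k+k_*\asymp j^2.\tag{13}$$

Group $g\in\{0,1\}$ is *active* in the stages $2h+g$ and *idle* in the others. Let $\tau_g(t)$ be the measure of $\{t'\in[0,t]:\lfloor t'\rfloor\equiv g \pmod 2\}$. We attach the following objects to each group, suppressing $g$.

- The vectors $b_k$, with ratios $p_k$, run through round $h$ during stage $2h+g$ and are constant in idle stages.
- The continuous function $a(t)$ equals $(-1)^h$ in stage $2h+g$ and is affine in idle stages. We put $a_k=a(t_k)$.
- The continuous function $\bar p(t)$ equals $(-1)^h\sinh\big(\frac{t-j}2-\frac14\big)$ in stage $j=2h+g$ and is constant in idle stages.

Both $a$ and $\bar p$ have period 4, and Lemma 9 gives

$$p_k=\bar p(t_k)+O(1/j).\tag{14}$$

**The residuals.** Let $\tilde\varepsilon_k=0$ for $k<k_*$ and $\tilde\varepsilon_k=\varepsilon_k$ otherwise, so that $\tilde\varepsilon_k=O(j^{-2})$. Define

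$$q_k=44\sigma_1K^2\Xi^2(\Delta t_k)^2,\qquad N_k=(1+2\nu)\sum_{l\ge k}q_l\prod_{i=k}^l(1+\tilde\varepsilon_i)^{-1}.$$

Then

$$N_{k+1}=(1+\tilde\varepsilon_k)N_k-(1+2\nu)q_k.\tag{15}$$

By (13), $N_k=O(1+T_{\max\{k,k_*\}})$. The terms with $k\le l\le2k+k_*$ show that $N_k\ge cK^2$, with $c>0$ independent of $K$ and $j_*$. We take $K$ so large that $N_k^2\ge4(\Lambda^4+61)$. We also have

$$N_k=O(j^{1/3}),\qquad\Delta N_k=O(N_kj^{-2}).\tag{16}$$

Split $N_k^2=S_k^0+S_k^1$ by requiring that $S_0^0=S_0^1$ and that $S^g$ is constant while group $g$ is idle.

**Lemma 10.** *We have $S_k^0-S_k^1=O(j_*^{-1/3})$, uniformly in $k$.*

*Proof.* Let step $k$ lie in stage $2h$, and let $k'=k+m_h$ be the corresponding step of stage $2h+1$. Then $q_{k'}=q_k$, so (15) and (16) give

$$\Delta(N^2)_k-\Delta(N^2)_{k'}=O\big(h^{2/3}(|\tilde\varepsilon_k-\tilde\varepsilon_{k'}|+h^{-3})\big).$$

Over the two stages, $S^0-S^1$ therefore changes by $O(h^{5/3}v_h+h^{-4/3})$, where $v_h$ is the total variation of $\tilde\varepsilon$ on them.

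The sequence $\tilde\varepsilon$ is first zero and then nonincreasing. Hence $\sum_{M\le h<2M}v_h=O(M^{-2})$, and these rounds contribute $O(M^{-1/3})$ in absolute value. Summing over dyadic ranges proves the claim at the start of each stage $2h$. Within a pair of stages, the further change is $O(N_k^2/j)=O(j^{-1/3})$. □

Let $D(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$ and $\omega_l=2^{l/4}$. Identifying $\mathbb C$ with $\mathbb R^2$, define a curve in $\mathbb R^9$ by

$$\Gamma(\tau)=\Big(\Lambda D(\tau),\ \Lambda\sqrt{\Lambda^2-D(\tau)^2},\ e^{2\pi\mathrm i\omega_1\tau},\ e^{2\pi\mathrm i\omega_2\tau},\ e^{2\pi\mathrm i\omega_3\tau},\ \tau^{-1/3}\Big).$$

It has $\|\Gamma(\tau)\|^2=\Lambda^4+3+\tau^{-2/3}$. Its last four entries will keep different passages of the run apart.

For each group define $r_k>0$ by $2r_k^2=S_k^g-56-\|\Gamma(\tau_g(t_k))\|^2$. Lemma 10 and (16) give $r_k\asymp N_k$ and $\Delta r_k=O(j^{-5/3})$. Let $\bar r(t)$ be affine on each stage and agree with $r_k$ whenever $t_k$ is an integer. Put

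$$\tilde r_k=\sqrt{2r_k^2-\bar r(t_k)^2},\qquad E_k=\tilde r_k-\bar r(t_k).$$

Then $E_k$ vanishes at integer times and in idle stages, and

$$\bar r'=O(j^{-2/3}),\qquad E_k=O(j^{-2/3}),\qquad\Delta E_k=O(j^{-5/3}),\tag{17}$$

with constants still independent of $j_*$.

Fix an orthogonal matrix $\Omega_{11}$ of order 11 whose first column has all entries $11^{-1/2}$, and set

$$w_k^g=\big(\Gamma(\tau_g(t_k)),\bar r(t_k),\tilde r_k\big),\qquad Y_k=(\Omega_{11}w_k^0,\Omega_{11}w_k^1)\in\mathbb R^{22}.$$

By construction,

$$\|Y_k\|^2+112=N_k^2.\tag{18}$$

Let $V_k$ be any coordinate of $Y_k$. It is constant while its group is idle. In an active stage, $\Delta V_k/\Delta t_k$ differs from $\pm\Lambda/\sqrt{11}$ by at most an absolute constant, once $j_*$ is large. For large $\Lambda$, $V_k$ is therefore strictly monotone in that stage, with

$$\Lambda/4\le|\Delta V_k|/\Delta t_k\le\Lambda.\tag{19}$$

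**The iterates.** Each coordinate $V$ receives five variables of its own. In an active stage put

$$Q=\frac{\sum V_{k+1}\Delta p_k}{\sum\Delta p_k},\qquad Z_k=a_k(V_k-Q),\tag{20}$$

where the sums run over the steps of that stage. In idle stages interpolate $Z$ affinely in $t$; in the initial idle stage of group 1 keep it constant. For all $k$ put

$$Q_k=V_k-a_kZ_k,\qquad U_0=-p_0Z_0,\qquad\Delta U_k=-p_k\Delta Z_k.\tag{21}$$

Thus $Q_k=Q$ in an active stage. Since $Q$ is a weighted mean, (19) gives $|Z_k|\le\Lambda$. Moreover, $\Delta(U+pZ)_k=Z_{k+1}\Delta p_k$ sums to zero over every stage, so

$$U_k=-p_kZ_k\quad\text{at integer times and in idle stages.}\tag{22}$$

Let $\Omega_5$ be the orthogonal matrix of order 5 with diagonal entries $3/5$ and all other entries $-2/5$. The *block* belonging to $V$ is

$$\hat z_k=K\Omega_5X_k,\qquad X_k=\big(U_k,\ Z_k,\ Q_k,\ \Xi a_k,\ 1/\tau_{1-g}(t_k)\big).$$

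The vector $z_k\in\mathbb R^{112}$ consists of two scalars followed by the 22 blocks. The first scalar is $z_{k,1}=\eta/t_k$. The second is $z_{k,2}=1/t_k$ for $k\ge k_*$. For $k<k_*$ it is defined backwards by

$$\Delta z_{k,2}=-\big((1/t_k-1/t_{k+1})^2+\varepsilon_kN_k/\sigma_1\big)^{1/2},$$

which uses up the first $k_*$ tolerances.

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to the identity on $[-\Lambda,\Lambda]$. Define $G:\mathbb R^{112}\to\mathbb R^{22}$ blockwise: at the block $K\Omega_5(U,Z,Q,\xi,\xi')$, the corresponding component of $G$ is $Q+\chi(\xi/\Xi)\chi(Z)$. Then $G(z_k)=Y_k$ and $G'$ is bounded. For large $K$, $G'$ has Lipschitz constant at most $\sigma_1/2$ in the operator norm.

**Lemma 11.** *The constants can be chosen so that the following hold.*

*(i) For each block there are vectors $\mathbf b_k$ such that $\mathbf b_k^T\Delta\hat z_k=0$, $\mathbf b_{k+1}^T\Delta\hat z_k=\Delta V_k$, and $\Delta\mathbf b_k$ is a multiple of $\Delta\hat z_k$.*

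*(ii) For some $c>0$, each block satisfies $\|\hat z_k-\hat z_l\|\ge c(k+1)^{-3/2}$ for $l\ne k$. The same holds for $z_{k,1}$.*

*(iii) $q_k\le\sigma_1\|\Delta z_k\|^2-(\varepsilon_k-\tilde\varepsilon_k)N_k\le(1+\nu)q_k$.*

*(iv) No coordinate of $\Delta z_k$ vanishes. There are integers $\lambda_k\ge0$, independent of $\eta$, with $\lambda_k=j$ for all large $k$ and*

$$\frac{\beta^{\lambda_{k+1}}}{|\Delta z_{k+1,i}|}\ge\kappa^{-2}\frac{\beta^{\lambda_k}}{|\Delta z_{k,i}|}\qquad\text{for all }k,i.\tag{23}$$

*Proof.* (i) Take $\mathbf b_k=K^{-1}\Omega_5(b_k,0,0,0)$. The first identity follows from (21). In an idle step, $b_k$ and $V_k$ do not change. In an active step, $\Delta X_k=a_k\Delta V_k\,(-p_k,1,0,0,0)$, and the other two assertions follow from (12).

(ii) It suffices to treat $l>k$. If $t_k$ and $t_l$ lie in one active stage, then $|Z_l-Z_k|\ge c/j$ by (19) and monotonicity. Otherwise $[t_k,t_l]$ contains an idle step of stage $j$ or $j+1$. In that step the nonincreasing last coordinate of $X$ drops by at least $cj^{-3}$. Finally, $z_{k,1}$ is decreasing and $|\Delta z_{k,1}|\asymp\eta j^{-3}$. Now use (13).

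(iii) At every step, 11 blocks are idle, and in each of them the fourth coordinate of $X$ changes by $\pm2\Xi\Delta t_k$. These changes contribute exactly $q_k$ to $\sigma_1\|\Delta z_k\|^2$. Every other coordinate of every $X$ changes by at most $4\Lambda\Delta t_k$. The two scalars contribute $(\varepsilon_k-\tilde\varepsilon_k)N_k$ plus at most $2\sigma_1(\Delta t_k)^2$. Thus (iii) holds if $\Xi$ is large in terms of $\Lambda$ and $\nu$.

(iv) Consider $\Delta z_{k,i}/\Delta t_k$ for $i\ge3$. In an active step its modulus is at least $K\Lambda/20$, by (19), the entries of $\Omega_5$ and $|p_k|\le1/3$. In an idle step the term containing $\Xi$ dominates. The modulus thus lies in $[c_1K,c_2K]$, with $c_1,c_2>0$ depending only on $\Lambda$ and $\Xi$.

Within a stage, consecutive quotients differ by $o(1)$ as $k\to\infty$, by (14) and (17). For $i=1,2$, the ratio of consecutive quotients tends to 1. Hence, for all $i$, the ratio $|\Delta z_{k+1,i}/\Delta z_{k,i}|$ is at most $\kappa+o(1)$ within a stage and at most $(c_2/c_1)\kappa^{-I}+o(1)$ at a change of stage.

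Choose $I$ with $(c_2/c_1)\kappa^{-I}<\beta$. Then (23) holds with $\lambda_k=j$ for large $k$. Choose the finitely many remaining $\lambda_k$ backwards, each large enough for (23). □

**Interpolation.** From now on, constants may depend on $j_*$. We show that $z_k$ is a regular function of $Y_k$, using two classical results.

The first is Whitney's extension theorem [13, Chapter VI]. Let $e:S\to\mathbb R$ and $\zeta:S\to\mathbb R^d$ be bounded on a set $S\subset\mathbb R^d$, and suppose that for all $y,y'\in S$,

$$\begin{aligned}\|\zeta(y')-\zeta(y)\|&\le C\|y'-y\|,\\|e(y')-e(y)-\zeta(y)^T(y'-y)|&\le C\|y'-y\|^2.\end{aligned}\tag{24}$$

Then $e$ extends to a bounded function on $\mathbb R^d$ with bounded Lipschitz gradient.

The second is Perron's bound [14, Chapter V]. Since $1,\omega_1,\omega_2,\omega_3$ is a basis of a real quartic field, there is $c>0$ with

$$\max_l\operatorname{dist}(m\omega_l,\mathbb Z)\ge cm^{-1/3}\qquad(m=1,2,\dots).\tag{25}$$

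Let $\mathcal A$ be the set of sequences $\Psi(Y_k)$, where $\Psi$ is real or complex valued, bounded, and has a bounded Lipschitz gradient. This is an algebra. Composing with a cutoff shows that it contains every linear function of $Y_k$ that is bounded in $k$.

**Lemma 12.** *A sequence $e_k$ belongs to $\mathcal A$ in either of the following cases.*

*(i) $e_k=e(t_k)$, where $e$ is continuous, has period 4 and is smooth on each stage.*

*(ii) $e_k=O(j^{-2/3})$, the quotients $e_k'=\Delta e_k/\Delta t_k$ are $O(j^{-1/3})$, and $e_{k+1}'-e_k'=O(1/j)$ for consecutive steps of one stage.*

*Proof.* We may assume that $e$ is real. Let $\Theta(t)=(\Gamma(\tau_0(t)),\Gamma(\tau_1(t)))$. Its projection $\Theta_0(t)=\Lambda(D(\tau_0(t)),D(\tau_1(t)))$ runs around a square with period 4. Hence

$$\|\Theta(t')-\Theta(t)\|\ge\|\Theta_0(t')-\Theta_0(t)\|\ge c\operatorname{dist}(t'-t,4\mathbb Z).\tag{26}$$

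We claim that also

$$\|\Theta(t')-\Theta(t)\|\ge ct^{-1/3}\qquad(t'>t+2).\tag{27}$$

For $t'\ge2t$, this follows from the coordinate $\tau_0^{-1/3}$. Otherwise call the distance $\delta$. By (26), $t'=t+4m+O(\delta)$ for an integer $1\le m\le t$. Since $\tau_0(t+4m)=\tau_0(t)+2m$, the exponential coordinates give $\operatorname{dist}(2m\omega_l,\mathbb Z)=O(\delta)$ for each $l$. Now (25) proves (27).

In case (ii), interpolate $e_k$ on each stage by piecewise cubic Hermite polynomials. Use the slope $e_k'$ at $t_k$, and repeat the last slope at the end of the stage. The resulting continuous function satisfies $e=O(t^{-2/3})$ and $e'=O(t^{-1/3})$, and $e'$ is Lipschitz on each stage with a uniform constant.

Let $y(t)=\Theta_0(t)$ in case (i) and $y(t)=\Theta(t)$ in case (ii). On stage $j$ define, using one-sided derivatives at the endpoints,

$$\zeta_j(t)=\frac{e'(t)\,y'(t)}{\|y'(t)\|^2},\qquad\zeta(t)=\zeta_j(t)+(j+1-t)\zeta_{j-1}(j)+(t-j)\zeta_{j+1}(j+1),$$

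with $\zeta_{j_*-1}=0$. The function $\zeta$ is continuous at the integers, bounded and Lipschitz. Adjacent stages move different groups of coordinates, so $\zeta^Ty'=e'$. Therefore

$$e(t')-e(t)-\zeta(t)^T(y(t')-y(t))=\int_t^{t'}(\zeta(s)-\zeta(t))^Ty'(s)\,ds=O(|t'-t|^2).$$

With (26), this proves (24) for $|t'-t|\le2$. In case (i) we discard the first stage when defining the periodic data, and all pairs are then covered. In case (ii), the remaining pairs satisfy (24) by (27), because $e=O(t^{-2/3})$ and $\zeta=O(t^{-1/3})$. Whitney's theorem applies, and $y(t_k)$ is a linear function of $Y_k$. □

Case (ii) includes finitely supported sequences, and all sequences with $e_k=O(1/j)$ and $\Delta e_k=O(j^{-2})$.

**Lemma 13.** *There is a map $H:\mathbb R^{22}\to\mathbb R^{112}$ with bounded Lipschitz derivative such that $H(Y_k)=z_k$ for all $k$.*

*Proof.* Lemma 12 covers $z_{k,1}$, $z_{k,2}$, $a_k$ and $1/\tau_{1-g}(t_k)$. Since $Q_k=V_k-a_kZ_k$ and $V_k$ is a coordinate of $Y_k$, it remains to show that $U,Z\in\mathcal A$. We may ignore the first stage.

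Formulas (20) and (21) define $(U,Z)$ linearly in terms of any input sequence $V$ that is constant in idle stages. It is thus enough to treat separately the inputs given by the entries of $\Gamma(\tau_g(t_k))$, by $\bar r(t_k)$ and by $E_k$.

All these inputs except $E$ have the form $V(t_k)$, with $V'$ and $V''$ uniformly bounded on the stages. On an active stage put $\bar Q=\int V\,d\bar p\big/\int d\bar p$ and $\bar Z=a(V-\bar Q)$. Extend $\bar Z$ affinely over idle stages, and on stage $j$ put

$$\bar U(t)=-\bar p(t)\bar Z(t)+\int_j^t\bar Z\,d\bar p.$$

The integral over a whole stage vanishes, so $\bar U$ is continuous. Also $d\bar U=-\bar p\,d\bar Z$.

Subtract $V(j)$ from $V$, sum by parts in (20), and use (14). This gives $Q-\bar Q=O(1/j)$. Hence $Z_k-\bar Z(t_k)$ is $O(1/j)$, with increments $O(j^{-2})$. By (14) and (21), $U_k-\bar U(t_k)$ also has increments $O(j^{-2})$. By (22) it is $O(1/j)$ at integer times, and hence everywhere. Both differences belong to $\mathcal A$.

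The samples of $\bar Z$ and $\bar U$ belong to $\mathcal A$ for the following reasons.

- For the first two entries of $\Gamma$, both functions have period 4.
- For $V=e^{2\pi\mathrm i\omega_l\tau_g}$, a shift by 4 multiplies $V$, $\bar Z$ and $\bar U$ by the same constant. Thus $\bar Z/V$ and $\bar U/V$ have period 4, and $V(t_k)\in\mathcal A$.
- For $V=\tau_g^{-1/3}$ and $V=\bar r$, both functions and their first two derivatives are $O(j^{-2/3})$, so Lemma 12(ii) applies.

Finally take the input $E$. By (17), $Q$, $Z$ and $U$ are $O(j^{-2/3})$. The sequence $Z_k-a_kE_k$ is constant in active stages and affine in idle stages, so Lemma 12(ii) applies to it. The sequence $e_k=U_k+\bar p(t_k)a_kE_k$ is affine in idle stages. In active stages it satisfies

$$e_k'=a_k\big(\bar p(t_k)-p_k\big)\frac{\Delta E_k}{\Delta t_k}+a_kE_{k+1}\frac{\bar p(t_{k+1})-\bar p(t_k)}{\Delta t_k}.$$

By (14) and (17), this is $O(j^{-2/3})$, with increments $O(j^{-5/3})$. Thus $e\in\mathcal A$. Since $E_k$, $a_k$ and $\bar p(t_k)$ belong to $\mathcal A$, so do $Z$ and $U$. □

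**The equation.** Put $\alpha_k=\beta^{J+\lambda_k}$. Because $\lambda_k\asymp\sqrt k$ for large $k$, these numbers decay faster than every power of $k$. The rows in Lemma 11(i) annihilate the step, whereas (2) requires $B_ks_k=-\alpha_kF(x_k)$. The next lemma supplies the difference.

**Lemma 14.** *Let $\hat z_k\in\mathbb R^d$ have bounded increments and satisfy the bound in Lemma 11(ii). Let $V_k\in\mathbb R$ grow at most polynomially. For large $J$ there are vectors $\hat b_k$ and a function $\varphi$, vanishing at infinity and of $C^2$ norm $O(\beta^J)$, with the following properties. The values $\varphi_k=\varphi(\hat z_k)$ are $O(\beta^J(k+1)^{-5})$, the vector $\Delta\hat b_k$ is a multiple of $\Delta\hat z_k$, and*

$$\hat b_k^T\Delta\hat z_k=-\alpha_k(V_k+\varphi_k),\qquad\hat b_{k+1}^T\Delta\hat z_k=\Delta\varphi_k,\qquad\|\hat b_k\|\le\sum_{l\ge k}\frac{\alpha_l|V_l+\varphi_l|}{\|\Delta\hat z_l\|}.\tag{28}$$

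*Proof.* Let $\Pi_k$ be the orthogonal projection onto $(\Delta\hat z_k)^\perp$. For a bounded sequence $(\varphi_k)$, put

$$\hat b_k=-\sum_{l\ge k}\alpha_l(V_l+\varphi_l)\,\Pi_k\cdots\Pi_{l-1}\frac{\Delta\hat z_l}{\|\Delta\hat z_l\|^2},\qquad\varphi_k^+=-\sum_{l\ge k}\hat b_{l+1}^T\Delta\hat z_l.$$

By the decay of $\alpha_k$, the affine map $(\varphi_k)\mapsto(\varphi_k^+)$ has Lipschitz constant $O(\beta^J)$ in the supremum norm. It has a fixed point for large $J$, and the same formulas give $\varphi_k=O(\beta^J(k+1)^{-5})$. The fixed point equation and the identity

$$\hat b_k=\Pi_k\hat b_{k+1}-\alpha_k(V_k+\varphi_k)\frac{\Delta\hat z_k}{\|\Delta\hat z_k\|^2}$$

give all the assertions about $\hat b_k$.

Let $\varphi$ be the sum of smooth bumps of height $\varphi_k$, centered at $\hat z_k$, with radius $c(k+1)^{-3/2}$. The $k$th bump vanishes at all other points $\hat z_l$, and its $C^2$ norm is $O(\beta^J(k+1)^{-2})$. □

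*Proof of Theorem 7.* We construct the example in dimension 246. For larger $n$, append equations $x_i=0$ with initial values zero and identity rows in $B_0$. These variables and rows never change.

Apply Lemma 14 to each of the 22 blocks, with its coordinate $V_k$, and collect the resulting functions in $\psi:\mathbb R^{112}\to\mathbb R^{22}$. Apply it also with $V_k=1$ to the scalar $z_{k,1}$ and to each pair $(z_{k,1},z_{k,i})$, $2\le i\le112$. Collect these functions in $\varphi:\mathbb R^{112}\to\mathbb R^{112}$. By adding small bumps away from the iterates, we may assume that each component of $\varphi$ actually depends on its one or two arguments.

For $x=(z,u,v)\in\mathbb R^{112}\times\mathbb R^{112}\times\mathbb R^{22}$, and with $\mathbf 1$ the vector of ones, define

$$F(z,u,v)=\begin{pmatrix}\mathbf 1+u+\varphi(z)\\u+z-H(v+G(z))\\v+G(z)+\psi(z)\end{pmatrix},\qquad x_k=(z_k,0,0).\tag{29}$$

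The use of two shears to obtain an invertible map is Klee's device [15].

*Regularity.* The Jacobian is bounded and Lipschitz. When $\varphi=\psi=0$, the equation $F=(F^1,F^2,F^3)$ is solved by

$$u=F^1-\mathbf 1,\qquad z=F^2-u+H(F^3),\qquad v=F^3-G(z).$$

This inverse has a bounded derivative and does not depend on $J$. Since $\varphi'$ and $\psi'$ are $O(\beta^J)$, Assumption 1 holds for large $J$.

*The matrices.* Define the rows of $B_k$ as follows, with all unnamed entries zero.

- Row $i$ of the first part of (29) contains its vector $\hat b_k$ in the columns of $z_1$ and $z_i$ (one column if $i=1$).
- Row $i$ of the second part contains 1 in the column of $u_i$.
- Row $i$ of the third part contains $\mathbf b_k+\hat b_k$ in the columns of its block, and 1 in the column of $v_i$.

These matrices are lower triangular. They respect the exact pattern of $F'$; for the third part, note that each component of $G$ grows linearly in each of its five variables. The second part of $F$ vanishes at every $x_k$, and $u,v$ do not move. Lemma 11(i) and (28) therefore give

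$$B_ks_k=-\alpha_kF(x_k),\qquad B_{k+1}s_k=y_k,$$

and each row changes by a multiple of $s(i)_k^T$. So $B_{k+1}$ is given by (6) with all $\theta_k^i=1$.

*The determinant test.* Only the first 112 diagonal entries differ from 1. For $2\le i\le112$, (28) gives

$$\|\hat b_k\|\le2\sum_{l\ge k}\frac{\alpha_l}{|\Delta z_{l,i}|}\le Cj^2\alpha_k,$$

where $C$ is independent of $\eta$ and of large $J$. Since $|\Delta z_{k,1}|\le C\eta j^{-3}$, the first identity in (28) yields

$$(B_k)_{ii}=-\frac{\alpha_k}{\Delta z_{k,i}}\big(1+\varphi_i(z_k)+O(\eta)\big).$$

For $i=1$ this holds without the last term. Choose $\eta$ small and then $J$ large, so that the factor in parentheses lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $B_k$ is nonsingular, and (23) gives

$$|(B_{k+1})_{ii}|\ge\kappa^{-3}|(B_k)_{ii}|=\gamma^{1/n}|(B_k)_{ii}|.$$

All the matrices $B_{k,i}$ are triangular, so (7) and (8) hold. Also $d_k=s_k/\alpha_k$.

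*The line search.* By (18), $f_k=N_k+O(\beta^J(k+1)^{-5})$. For large $J$, (15) and Lemma 11(iii) thus give

$$0<(1+\varepsilon_k)f_k-f_{k+1}-\sigma_1\|s_k\|^2<3\nu q_k\qquad\text{for all }k.\tag{30}$$

So $\alpha_k$ satisfies (3). The test in Step 2 fails, because $\sigma_2\|d_k\|^2\ge\sigma_2q_k/(\sigma_1\alpha_k^2)>f_k$ for all $k$ when $J$ is large.

It remains to reject the earlier trial points of Step 3. They have the form $x_k+\tau s_k$ with $\tau\ge1/\beta$. Let $\Phi$ consist of the first and third parts of $F$. Then $\|F\|\ge\|\Phi\|$, with equality at the iterates, and $\Phi'$ has Lipschitz constant at most $\sigma_1$ in the operator norm. The function

$$\tau\mapsto\|\Phi(x_k+\tau s_k)\|-f_k+\tfrac12\sigma_1\tau^2\|s_k\|^2$$

is convex, as one sees by writing $\|\Phi\|=\max_{\|e\|=1}e^T\Phi$. It vanishes at 0, so its value at $\tau\ge1$ is at least $\tau$ times its value at 1. Using (30), $\sigma_1\|s_k\|^2\ge q_k$ and $\tau-1>8\nu$, we obtain

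$$\|F(x_k+\tau s_k)\|-f_k+\sigma_1\tau^2\|s_k\|^2\ge\tau\varepsilon_kf_k+\tau q_k\Big(\frac{\tau-1}2-3\nu\Big)>\varepsilon_kf_k.$$

Every such trial point violates (3).

Algorithm 3, started from $(x_0,B_0)$, therefore generates exactly the constructed sequence, and $f_k\ge N_k-1\ge1$. If $T_k$ is bounded, then $N_k$ is bounded, and so is $x_k$ by (9). □

## 5. Remarks

Under Assumption 1, the summability condition of [5, 6] can be replaced by (5) for bounded tolerances. Among nonincreasing tolerances of size $o(1/k)$, no weaker condition guarantees convergence for all dimensions and patterns, even with Marwil's safeguard. In that range every failing run is unbounded. Bounded failing runs appear at $\varepsilon_k=c/(k+1)$.

The counterexamples are worst cases in exact arithmetic. The map depends on the tolerances and on the constants of the algorithm, the initial data are special, and we have not tried to minimize the dimension. Theorem 6 covers every pattern, including the full pattern of Broyden's method, while Theorem 7 uses the pattern of (29). We do not know whether (5) is necessary for full or for tridiagonal patterns.
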